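# A short proof of strong stationarity conditions for the multiobjective optimal control of a non-smooth semilinear elliptic equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christof and Müller characterized weak, ordinary, and proper Pareto stationarity by multiplier systems for control problems governed by $-\Delta y+\max(0,y)=u$. Their setting has unconstrained $L^2$-controls, a bounded convex or $C^{1,1}$ domain, and $N$ objectives, each the sum of a differentiable function of the state and a multiple of $\|u\|_{L^2}^2$. We give a short, self-contained proof of their theorem in its full generality. The attainable directional derivatives of the objectives form a subspace $V$ of $\mathbb R^N$, and the adjoint system says that the multiplier lies in $V^\perp$. One nearest-point argument, applied to $V$ and then to $V^\perp$, yields both characterizations. No subdifferential calculus or monotone operator theory is used, and no theorem of the alternative is assumed.

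**Mathematics Subject Classification.** 35J61, 49K20, 90C29.

*Keywords and phrases:* Multiobjective optimal control, strong stationarity, non-smooth partial differential equation, Pareto stationarity.

## 1. Introduction

This note simplifies the proof of the main theorem of Christof and Müller [4, Thm. 4.5], which concerns the problem

$$
\begin{aligned}
\text{Minimize}\quad &\Big(j_n(y)+\frac{\nu_n}{2}\|u\|_{L^2}^2\Big)_{n=1,\dots,N}\\
\text{w.r.t.}\quad &u\in L^2(\Omega),\quad y\in H_0^1(\Omega)\cap H^2(\Omega),\\
\text{s.t.}\quad &-\Delta y+\max(0,y)=u\ \text{ a.e. in }\Omega .
\end{aligned}\tag{P}
$$

Here $\Omega$ is bounded and either convex or of class $C^{1,1}$, and the $j_n$ are differentiable; see Assumption 2.1. The theorem states that a control is weakly Pareto stationary if and only if it solves an adjoint system with a non-negative normalized multiplier $\bar\lambda\in\mathbb R^N$. It also states that ordinary and proper Pareto stationarity are both equivalent to the same system with a strictly positive multiplier.

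Multiplier systems that are equivalent to a primal stationarity condition are called strong stationarity conditions. They go back to Mignot [10] for variational inequalities, and were obtained for non-smooth semilinear equations with one objective in [9] and [3]. With several objectives there is a further obstacle: the directional derivative of the control-to-state map is in general non-linear, so linear duality cannot be applied to it directly.

Christof and Müller overcome this with an adjoint calculus for the inverse of that derivative and two theorems of the alternative in Hilbert space [4, Sect. 4]. They describe a second route, of comparable length, through the problem reduced to the state [4, Sect. 6]. These are the only proofs known to us. Later work treats scalarization and finite-dimensional controls [2], and second-order conditions for one objective [11].

We keep two ideas from [4]: the control vanishes on the zero set of its state, and directions should be parametrized by the state variable. The simplification comes from doing all the duality in the objective space $\mathbb R^N$. There the weak and the ordinary case become one statement, read for a subspace and for its orthogonal complement. The table lists what each step requires.

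| Step | Proof in [4] | Proof below |
|---|---|---|
| State equation and its derivative | Imported from [3] (Browder–Minty theorem, energy estimates) | One contraction |
| Removing the non-linearity | Stampacchia's lemma (cited), induction, adjoint calculus | One limit, used twice |
| Weak stationarity | Chain rule for convex subdifferentials and subdifferential of the maximum (both cited) | Nearest point in a simplex |
| Ordinary stationarity | Riesz representation, orthonormal coordinates, Tucker's theorem (cited) | The previous step, for $V^\perp$ |

The individual tools are classical and are credited where they appear. From outside we use only $H^2$-regularity for the Dirichlet Laplacian, Poincaré's inequality, the $C^1$ chain rule for weak derivatives, and Banach's fixed point theorem.

The note is organized as follows. Section 2 treats the state equation, and Section 3 recalls the notions of stationarity. Section 4 proves the main result, Theorem 4.3. Section 5, which is not needed for the proof, shows that both lemmas of Section 4 can be read off from the theorem.

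### 1.1. Remarks on the notation

We write $Y:=H_0^1(\Omega)\cap H^2(\Omega)$ and $y^+:=\max(0,y)$. The norm and scalar product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $\langle\cdot,\cdot\rangle$ is the pairing of $Y^*$ with $Y$. Level sets are defined up to null sets, and $\mathbb 1_E$ is the indicator function of $E$. On $\mathbb R^N$ we use the Euclidean product $x\cdot\lambda$, the norm $|x|$, and the unit vectors $e_n$. Inequalities between vectors, strict or not, are meant in every component. Finally,

$$
\Lambda:=\{\lambda\in\mathbb R^N\mid \lambda\ge0,\ \lambda_1+\dots+\lambda_N=1\}.
$$

## 2. Problem setting and preliminaries

**Assumption 2.1** (Standing assumptions).

- i) $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded domain that is convex or of class $C^{1,1}$.
- ii) $j_1,\dots,j_N:Y\to\mathbb R$ are Fréchet differentiable, and $\nu=(\nu_1,\dots,\nu_N)\in\mathbb R^N$.

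These conditions are implied by [4, Asm. 2.1]. The additional hypotheses made there, such as lower bounds and sign conditions, are not needed here.

Under i), the operator $I-\Delta:Y\to L^2(\Omega)$ is an isomorphism; see [6, Thm. 9.15, Lem. 9.17] and [8, Thm. 3.2.1.2]. We therefore use the equivalent norm $\|z\|_Y:=\|z-\Delta z\|$ on $Y$. Poincaré's inequality gives a $c>0$ with $(1+c)\|z\|^2\le(z-\Delta z,z)\le\|z\|_Y\|z\|$. Hence

$$
\|z\|\le\theta\|z\|_Y\quad\forall z\in Y,\qquad \theta:=(1+c)^{-1}<1. \tag{2.1}
$$

Set $F(y):=-\Delta y+y^+$. Given $\bar y\in Y$, we define for $z\in Y$

$$
Az:=-\Delta z+\mathbb 1_{\{\bar y>0\}}z,\qquad G(z):=Az+\mathbb 1_{\{\bar y=0\}}z^+ .
$$

The next result is known from [3, Prop. 2.1, Thm. 2.2]. We prove it by a standard contraction argument.

**Proposition 2.2** (The solution map and its directional derivative). *The maps $F,G:Y\to L^2(\Omega)$ are bijective. The solution map $S:=F^{-1}$ is Lipschitz continuous and directionally differentiable, and at $\bar u=F(\bar y)$ it satisfies*

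$$
S'(\bar u;G(z))=z\qquad\forall z\in Y. \tag{2.2}
$$

*Proof.* Both maps have the form $z\mapsto(I-\Delta)z-K(z)$, where at each point of $\Omega$ the value of $K(z)$ is $z$, $\min(0,z)$, or $0$, depending only on the point. So $K$ is $1$-Lipschitz on $L^2(\Omega)$. By (2.1), the map $z\mapsto(I-\Delta)^{-1}(f+K(z))$ is a $\theta$-contraction of $Y$ for every $f\in L^2(\Omega)$. Thus $F$ and $G$ are bijective, and their inverses have Lipschitz constant at most $(1-\theta)^{-1}$.

Since $|(\bar y+tz)^+-\bar y^+|\le t|z|$, dominated convergence gives $F(\bar y+tz)=\bar u+tG(z)+o(t)$ in $L^2(\Omega)$ as $t\to0^+$. Applying the Lipschitz map $S$ yields $S(\bar u+tG(z))=\bar y+tz+o(t)$ in $Y$. This is (2.2), and it covers all directions because $G$ is onto. $\square$

## 3. Pareto stationarity in primal form

Fix a control $\bar u\in L^2(\Omega)$ with state $\bar y:=S(\bar u)$. The directional derivatives of the reduced objectives at $\bar u$ are

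$$
D_n(v):=\langle j_n'(\bar y),S'(\bar u;v)\rangle+\nu_n(\bar u,v),\qquad v\in L^2(\Omega).
$$

We collect their values in the set

$$
V:=\{D(v)\mid v\in L^2(\Omega)\}\subset\mathbb R^N,\qquad D:=(D_1,\dots,D_N).
$$

The notions of [4, Def. 3.2] depend only on $V$ and read as follows.

**Definition 3.1** (Notions of stationarity). The control $\bar u$ is

- i) *weakly Pareto stationary* if no $x\in V$ satisfies $x<0$;
- ii) *Pareto stationary* if no $x\in V\setminus\{0\}$ satisfies $x\le0$;
- iii) *properly Pareto stationary* if there is a $C>0$ such that, whenever $x\in V$ and $x_l<0$, some index $m$ satisfies $-x_l\le Cx_m$.

## 4. Strong stationarity conditions for (P)

We need one fact from analysis and one from geometry. The first is a consequence of Stampacchia's lemma (cf. [6, Lem. 7.7] and [4, Lem. 4.1]), which we prove by the usual smoothing argument.

**Lemma 4.1** (The Laplacian on the zero set). *If $y\in Y$, then $\Delta y=0$ a.e. in $\{y=0\}$.*

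*Proof.* Let $w\in H^1(\Omega)$. The functions $w_k:=k^{-1}\arctan(kw)$ tend to zero uniformly, so $\partial_iw_k\to0$ as distributions. By the chain rule [6, Lem. 7.5] and dominated convergence,

$$
\partial_iw_k=\frac{\partial_iw}{1+k^2w^2}\to\mathbb 1_{\{w=0\}}\partial_iw\quad\text{in }L^2(\Omega).
$$

Hence $\{w=0\}\subset\{\partial_iw=0\}$ up to a null set. Taking $w=y$ and then $w=\partial_iy$ gives $\{y=0\}\subset\{\partial_iy=0\}\subset\{\partial_i^2y=0\}$ for every $i$. $\square$

The second fact is Gordan's theorem [7] in subspace form. Exchanging $W$ and $W^\perp$ turns it into Stiemke's theorem [13], a classical symmetry for which we refer to [1, 12]. The nearest-point proof is also standard and underlies common descent directions in multiobjective optimization [5].

**Lemma 4.2** (A subspace and its complement). *A subspace $W\subset\mathbb R^N$ contains no vector $x>0$ if and only if $W^\perp\cap\Lambda\neq\emptyset$.*

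*Proof.* A vector $x>0$ is not orthogonal to any element of $\Lambda$, which proves "if". Conversely, let $P$ be the orthogonal projection onto $W$. Let $\lambda$ minimize $|P\lambda|^2$ over the compact set $\Lambda$, and put $x:=P\lambda\in W$. Differentiating along the segment from $\lambda$ to $e_n$ gives

$$
0\le x\cdot P(e_n-\lambda)=x_n-|x|^2,\qquad n=1,\dots,N.
$$

So either $x>0$, or $x=0$ and $\lambda\in W^\perp$. $\square$

We can now prove the theorem of [4].

**Theorem 4.3** (Strong stationarity conditions). *Let Assumption 2.1 hold, let $\bar u\in L^2(\Omega)$, and let $\bar y\in Y$ solve $-\Delta\bar y+\max(0,\bar y)=\bar u$. For $\bar p\in L^2(\Omega)$ and $\bar\lambda\in\mathbb R^N$, consider the system*

$$
-\Delta\bar p+\mathbb 1_{\{\bar y>0\}}\bar p=\sum_{n=1}^N\bar\lambda_nj_n'(\bar y),\qquad \bar p+\sum_{n=1}^N\bar\lambda_n\nu_n\bar u=0. \tag{4.1}
$$

*As in [4], the first equation is meant in the very weak sense: $(\bar p,Az)=\sum_n\bar\lambda_n\langle j_n'(\bar y),z\rangle$ for all $z\in Y$.*

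- *i) The control $\bar u$ is weakly Pareto stationary if and only if (4.1) has a solution with $\bar\lambda\in\Lambda$.*
- *ii) It is Pareto stationary if and only if (4.1) has a solution with $\bar\lambda\in\Lambda$ and $\bar\lambda>0$.*
- *iii) It is Pareto stationary if and only if it is properly Pareto stationary.*

*Proof.* By Lemma 4.1, $\bar u=-\Delta\bar y+\bar y^+$ vanishes a.e. in $\{\bar y=0\}$. Hence $(\bar u,G(z))=(\bar u,Az)$, and (2.2) gives

$$
D_n(G(z))=\langle j_n'(\bar y),z\rangle+\nu_n(\bar u,Az)\qquad\forall z\in Y. \tag{4.2}
$$

The right-hand side is linear in $z$ and $G$ is onto, so **$V$ is a subspace**. The second equation of (4.1) merely defines $\bar p=-(\bar\lambda\cdot\nu)\bar u$. By (4.2), the first then says that $\bar\lambda\cdot D(G(z))=0$ for all $z\in Y$. Thus **$\bar\lambda$ is part of a solution of (4.1) if and only if $\bar\lambda\in V^\perp$**.

i) Since $V=-V$, weak Pareto stationarity means that $V$ contains no $x>0$. By Lemma 4.2 with $W=V$, this is equivalent to $V^\perp\cap\Lambda\ne\emptyset$.

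ii) After a change of sign and scaling, Pareto stationarity means that $V\cap\Lambda=\emptyset$. By Lemma 4.2 with $W=V^\perp$, this holds if and only if $V^\perp$ contains a vector $\bar\lambda>0$. Such a vector can be scaled to lie in $\Lambda$.

iii) Let $\bar u$ be Pareto stationary and take $\bar\lambda$ from ii). For $x\in V$, choose $m$ with $x_m=\max_nx_n$. Since $\bar\lambda\in\Lambda$ and $\bar\lambda\cdot x=0$, we have $x_m\ge0$ and, for every $l$,

$$
x_m=\sum_{n=1}^N\bar\lambda_n(x_m-x_n)\ge\bar\lambda_l(x_m-x_l)\ge-\bar\lambda_lx_l .
$$

So Definition 3.1 iii) holds with $C=1/\min_n\bar\lambda_n$. Conversely, if $\bar u$ is properly Pareto stationary, then every $x\in V$ with a negative component also has a positive one. This is Pareto stationarity. $\square$

**Remark 4.4.**

- i) The directions $v=G(z)$ already appear in the single-objective proof of [3, Thm. 4.12]. Identity (4.2) corresponds to the identity in [4, (4.8)]. The estimate in part iii) is essentially that of [4], with the same constant.
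- ii) Boundary regularity is used only to identify $Y$. On an arbitrary bounded domain, take $Y:=\{z\in H_0^1(\Omega)\mid\Delta z\in L^2(\Omega)\}$, as in [3]. Then $I-\Delta:Y\to L^2(\Omega)$ is bijective by the Lax–Milgram lemma. Moreover, $Y\subset H^2_{\mathrm{loc}}(\Omega)$ by [6, Thm. 8.8], so the proof of Lemma 4.1 applies on every ball compactly contained in $\Omega$. Theorem 4.3 thus holds with this $Y$ and the same proof.

## 5. Recovering the two lemmas from the theorem

One may ask whether a different proof could avoid the content of Lemma 4.1 or Lemma 4.2. Both follow in a few lines from Theorem 4.3 i) and Proposition 2.2, so every proof of the theorem also yields them. The objectives below are smooth, convex, and non-negative, and hence admissible in [4] as well.

*Lemma 4.1.* Let $\bar y\in Y$ be arbitrary and put $\bar u:=F(\bar y)$. Define $q\in Y^*$ by $\langle q,z\rangle:=-(\bar u,Az)$, and choose

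$$
N=1,\qquad \nu_1=1,\qquad j_1(y):=\tfrac12\big(1+\langle q,y-\bar y\rangle\big)^2 .
$$

Then $j_1'(\bar y)=q$, so $\bar\lambda=1$ and $\bar p=-\bar u$ solve (4.1). The theorem and (2.2) give

$$
0\le D_1(G(z))=\int_{\{\bar y=0\}}\bar u\,z^+\,\mathrm dx\qquad\forall z\in Y .
$$

Testing with non-negative $z\in C_c^\infty(\Omega)$ shows that $-\Delta\bar y=\bar u\ge0$ a.e. in $\{\bar y=0\}$. The same argument for $-\bar y$ gives the reverse inequality.

*Lemma 4.2.* Given a subspace $W\subset\mathbb R^N$, pick $q_1,\dots,q_N\in Y^*$ such that $z\mapsto(\langle q_n,z\rangle)_n$ has range $W$. Choose $j_n(y):=\frac12(1+\langle q_n,y\rangle)^2$, $\nu_n=1$, and $\bar u=\bar y=0$. Then $V=W$ by (2.2), and (4.1) reduces to $\bar p=0$ and $\bar\lambda\in W^\perp$. Theorem 4.3 i) is then the assertion of the lemma.
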